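# EXACT CONDITIONS FOR THE VALIDITY OF BOOTSTRAP CONFIDENCE INTERVALS FOR DEBLURRED IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional image is convolved with a known function whose Fourier transform has no zeros, and is observed on a grid with i.i.d. errors of finite variance. The conditions under which Biel and Szkutnik [Opuscula Math. 40 (2020), 361–373] justified their residual bootstrap intervals cannot be met when $d\ge2$. For grids that are fine and wide enough in an explicit sense, we find bandwidth conditions that are necessary and sufficient for asymptotically exact coverage, in every dimension. They apply to blurs of polynomial type and also, for example, to the Gaussian blur with the sinc kernel. For Gaussian errors and these blurs, the resulting length has the optimal order. For blurs of polynomial type, we also show that the earlier intervals of Bissantz and Birke undercover when the pilot estimator is oversmoothed, and we give a data-driven bandwidth with asymptotically exact coverage under a polished tail condition.

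**Keywords:** inverse problems, confidence intervals, residual bootstrap, deblurring, sampling theorem.

**Mathematics Subject Classification:** 62G08, 62G09, 62G15, 62G20.

## 1. INTRODUCTION

Telescopes, microscopes and medical scanners record a blurred and noisy version of the object under study. Recovering the object is a stochastic inverse problem. The inverse of the blurring operator is unbounded, so a reconstruction has to be regularized, and a statement about its accuracy must account for the resulting bias as well as for the noise.

Confidence regions provide such statements. For density deconvolution they were constructed, among others, in [5, 9]. In regression with a convolution operator, Bissantz and Birke [4] proposed pointwise asymptotic and bootstrap intervals, and univariate bands followed in [3]. Multivariate bands were obtained in [14] for moderately ill-posed problems, under sufficient conditions that include a smooth spectral cut-off, an expansion of the deconvolution kernel and at least four moments of the errors. Those bands are calibrated by an extreme value limit. The closest predecessor of the present work is the note of Biel and Szkutnik [2], who questioned the bootstrap intervals of [4] and changed their centering.

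The model is that of [2, 4]. Let $a_n\to0$, $\delta=1/(na_n)$, $z_r=\delta r$ for $r\in\mathbb Z^d$, and $G_n=\{-n,\dots,n\}^d$. One observes

$$Y_r=g(z_r)+\epsilon_r,\qquad g=\Psi*\theta,\qquad r\in G_n,\tag{1.1}$$

where $\Psi$ is known and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The target is a partial derivative $\theta^{(\mathbf j)}(z)$ of order $j=|\mathbf j|\ge0$ at a fixed point $z$. Put $\mathcal Ff(\omega)=\int e^{i\langle\omega,x\rangle}f(x)\,dx$, $\psi=\mathcal F\Psi$ and $\phi=\mathcal Fk$, where $k$ is a kernel with $\phi=1$ on $[-b,b]^d$ and $\phi=0$ outside $[-1,1]^d$. The estimator with bandwidth $t$ is

$$\hat\theta_t^{(\mathbf j)}(z)=\delta^d\sum_{r\in G_n}L_t(z-z_r)Y_r,\qquad \mathcal FL_t(\omega)=(-i\omega)^{\mathbf j}\,\frac{\phi(t\omega)}{\psi(\omega)}.\tag{1.2}$$

Given a pilot bandwidth $\tilde h$, let $\hat g=\Psi*\hat\theta_{\tilde h}$. Draw $\epsilon_r^*$ with replacement from the centered residuals of this fit, and apply (1.2) with the main bandwidth $h$ to the data $\hat g(z_r)+\epsilon^*_r$. If $\vartheta_p^*$ is the conditional $p$-quantile of the result, the intervals of [2] and [4] are, respectively,

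$$I_n=\hat\theta_h^{(\mathbf j)}(z)+\hat\theta_{\tilde h}^{(\mathbf j)}(z)-\big(\vartheta^*_{\alpha/2},\vartheta^*_{1-\alpha/2}\big),\qquad I_n^\circ=2\hat\theta_h^{(\mathbf j)}(z)-\big(\vartheta^*_{\alpha/2},\vartheta^*_{1-\alpha/2}\big).$$

Suppose that $\psi(\omega)\sim C\|\omega\|^{-\beta}$ and $\int\|\omega\|^{s-1}|\mathcal F\theta|<\infty$. Under further assumptions on $g$ and on the pilot estimator, the main result of [2] gives the validity of $I_n$ if

$$nh^{d+1}a_n^{d+1}\to\infty,\qquad n^da_n^dh^{2s+2\beta+d-2}\to0,\qquad nh^{\beta+s+d}a_n^{d+1}\to\infty.\tag{1.3}$$

For $d\ge2$ these conditions are contradictory. The third one gives $n^da_n^dh^{d(\beta+s+d)}\to\infty$, which excludes the second because $d(\beta+s+d)>2s+2\beta+d-2$. In particular, planar images are not covered.

The third condition comes from a quadrature error, which we avoid by using the sampling theorem. For the blurs above, the usual flat-top kernels, and grids satisfying (B4) and (B5) below, we prove in every dimension that $I_n$ is valid for all images in the class if and only if

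$$\liminf\tilde h/h\ge1/b\qquad\text{and}\qquad n^da_n^dh^{2s+2\beta+d-2}=O(1).\tag{1.4}$$

This is a special case of Theorem 2.2, which does not prescribe the rate of decay of $\psi$. Section 2 contains that theorem, the coverage of $I_n^\circ$, a lower bound for the length, and a data-driven choice of $h$. Examples and numerical values of the limiting coverage are given in Section 3.

## 2. MAIN RESULTS

Fix $\alpha\in(0,1)$, $m=s-1>j$ and $\gamma>0$. Write $\eta=\min(h,\tilde h)$ and $\tau_t=\delta^{d/2}\|L_t\|_2$. Both intervals are treated at once by putting

$$M(\omega)=\begin{cases}\phi(h\omega)+\phi(\tilde h\omega)(1-\phi(h\omega))&\text{for }I_n,\\ \phi(h\omega)(2-\phi(\tilde h\omega))&\text{for }I_n^\circ,\end{cases}$$

$\mathcal FW=(-i\omega)^{\mathbf j}M/\psi$ and $\rho_n=\|W\|_2/\|L_h\|_2$. Further, let

$$\psi_+=\sup_{\|\omega\|\ge1/\delta}|\psi(\omega)|,\qquad\psi_-(t)=\min_{[-1/t,1/t]^d}|\psi|,\qquad\Delta_n=\frac{(\log n)^{2d}\,\delta^m\,\psi_+}{\eta^{j}\,\psi_-(\eta)}.$$

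None of these quantities depends on the image or on the errors. The letter $C$ denotes constants that do not depend on $n$. We work with the following assumptions.

**(B1)** $\phi$ is real and even, $|\phi|\le1$, $\phi=1$ on $[-b,b]^d$ for some $b\in(0,1]$, $\phi=0$ outside $[-1,1]^d$, and $\int_{\|x\|>R}k^2=O(R^{-2\gamma})$ as $R\to\infty$.

**(B2)** $\Psi$ is real and integrable, $\psi$ has no zeros, and at least one of the following holds:

- (a) (*polynomial type*) $\psi(\omega)/\psi_0(\omega)\to1$ as $\|\omega\|\to\infty$, where $\psi_0$ is smooth, zero-free and positively homogeneous of degree $-\beta<0$ on $\mathbb R^d\setminus\{0\}$;
- (b) $\int(1+\|x\|)^\gamma|\Psi(x)|\,dx<\infty$ and $\phi\ge0$.

**(B3)** $\theta$ belongs to the Banach space $\Theta=\Theta_m$ of real continuous functions with

$$\|\theta\|_\Theta=\int(1+\|\omega\|)^m|\mathcal F\theta(\omega)|\,d\omega+\int(1+\|x\|)^\gamma|\Psi*\theta(x)|\,dx<\infty.$$

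**(B4)** $h\to0$, $\tilde h\le1$, $\delta/\eta\to0$ and $\Delta_n=o(\tau_h+\eta^{m-j})$.

**(B5)** $a_n^\gamma=o((\delta\eta)^{d/2})$.

**(B6)** $\int_{\|x\|>1/(4a_n)}f^2=o(\int f^2)$ for $f=L_h$ and for $f=W$.

Condition (B2a) includes the blurs of [2], and (B3) combines their assumptions (A3) and (A4). Condition (B4) says that the grid is fine, while (B5) and (B6) say that it is wide. For the designs

$$a_n=n^{-\nu},\qquad d/(d+\gamma)\le\nu<1,\tag{2.1}$$

one has $a_n^\gamma\le\delta^d$, so (B5) follows from $\delta/\eta\to0$.

We call an interval *valid* if its coverage probability tends to $1-\alpha$ for every $\theta\in\Theta$, and *uniformly valid* if the convergence is uniform on balls of $\Theta$.

Under (B2a) the assumptions simplify. Then $|\psi(\omega)|\asymp(1+\|\omega\|)^{-\beta}$, so the last two requirements of (B4) follow from

$$(na_n\eta)^{m+\beta}/(\log n)^{2d}\to\infty.\tag{2.2}$$

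Moreover, $t^\beta/\psi(\omega/t)\to1/\psi_0(\omega)$ for $\omega\ne0$ as $t\to0$, boundedly on compact sets. Hence $t^{\beta+j+d}L_t(t\,\cdot)$ has a nonzero limit in $L^2$, and

$$\tau_t\sim C\delta^{d/2}t^{-\beta-j-d/2}\qquad(t\to0).\tag{2.3}$$

Take $t=\eta$ for $I_n$ and $t=h$ for $I^\circ_n$. Then $M(\cdot/t)$ vanishes outside $[-1,1]^d$ and is at least $1$ on $[-b,b]^d$. It converges in $L^2$ along any subsequence on which $\tilde h/h$ has a limit in $[0,\infty]$. Along such a subsequence, $t^{\beta+j+d}W(t\,\cdot)$ also has a nonzero limit in $L^2$. Consequently, *under* (B2a), *condition* (B6) *holds automatically* and $\rho_n\asymp(h/t)^{\beta+j+d/2}$.

Under (B2b) one has $M\ge\phi(h\,\cdot)\ge0$, so $\rho_n\ge1$. Thus $\liminf\rho_n>0$ in both cases.

### 2.1. ASYMPTOTIC NORMALITY WITHOUT QUADRATURE

We work in $\ell^2(\mathbb Z^d)$, with norm $\|\cdot\|$. Let $P$ be the projection on the coordinates in $G_n$, let $Q=\mathrm{Id}-P$, and extend $Y$ and $\epsilon$ by zero. For $y\in\ell^2$ put $\check y(\omega)=\sum_ry_re^{-i\langle\omega,z_r\rangle}$, so that $\|y\|^2=(\delta/2\pi)^d\int_\Omega|\check y|^2$ with $\Omega=[-\pi/\delta,\pi/\delta]^d$.

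Let $f\in L^2$ have its spectrum (the support of $\mathcal Ff$) in $\Omega$, and let $y_r=\delta^df(x-z_r)$. The inversion formula identifies the $y_r$ as Fourier coefficients, which gives the sampling theorem in the form

$$\check y(\omega)=e^{-i\langle\omega,x\rangle}\mathcal Ff(\omega)\ \text{ on }\Omega,\qquad\|y\|^2=\delta^d\|f\|_2^2.\tag{2.4}$$

If $y$ is any sequence for which $\check y$ vanishes on $\Omega\setminus[-1/t,1/t]^d$, the Cauchy–Schwarz inequality gives the Nikolskii-type bound

$$\|y\|_\infty\le(\delta/t)^{d/2}\|y\|.\tag{2.5}$$

We also need to control tails of sampled functions. Fix an even Schwartz function $\kappa$ with $0\le\mathcal F\kappa\le1$, $\mathcal F\kappa=1$ on $[-1,1]^d$ and $\mathcal F\kappa=0$ outside $[-2,2]^d$. With $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$,

$$\sup_x\ \delta^d\sum_r(1+\|x-z_r\|/\delta)^{2\gamma}\,|\kappa_\delta(x-z_r)|\le C.\tag{2.6}$$

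If a real $f\in L^2$ has its spectrum in $[-1/\delta,1/\delta]^d$, then $f=f*\kappa_\delta$, and so $f^2\le\|\kappa\|_1\,f^2*|\kappa_\delta|$. Sum this inequality over the points $x-z_r$, split the convolution integral at radius $R$, and use (2.6). The result is

$$\delta^d\sum_{r:\,\|x-z_r\|>2R}f(x-z_r)^2\le C\int_{\|x'\|>R}f(x')^2dx'+C(\delta/R)^{2\gamma}\|f\|_2^2.\tag{2.7}$$

Define $v_t=(\delta^dL_t(z-z_r))_r$ and $w=(\delta^dW(z-z_r))_r$. By (2.4), $\|v_h\|=\tau_h$ and $\|w\|=\rho_n\tau_h$. By (B6) and (2.7) with $R=1/(4a_n)$,

$$\|Qv_h\|=o(\|v_h\|),\qquad\|Qw\|=o(\|w\|).\tag{2.8}$$

The centered estimator equals $\langle Pv_h,\epsilon\rangle$. By (2.5) and (2.8), $\|Pv_h\|\sim\tau_h$ and $\|Pv_h\|_\infty=o(\tau_h)$, so the Lindeberg theorem applies. We have proved the following.

**Proposition 2.1.** *Assume* (B1), (B2), $h\to0$, $nha_n\to\infty$, *and* (B6) *for $L_h$, the last being automatic under* (B2a). *Then the variance of $\hat\theta_h^{(\mathbf j)}(z)$ is asymptotic to $\sigma^2\tau_h^2$, and*

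$$\big(\hat\theta_h^{(\mathbf j)}(z)-\mathbb E\hat\theta_h^{(\mathbf j)}(z)\big)/(\sigma\tau_h)\xrightarrow{d}\mathrm N(0,1).$$

The decay of $k$ was not used here. Thus the central limit theorem stated in [4] holds under its original condition $nha_n\to\infty$, without the strengthening made in [2].

### 2.2. COVERAGE OF THE BOOTSTRAP INTERVALS

Let $(Sy)_r=\delta^d\sum_{r'}k_{\tilde h}(z_r-z_{r'})y_{r'}$, where $k_{\tilde h}=\tilde h^{-d}k(\cdot/\tilde h)$. By (2.4), $S$ multiplies $\check y$ by $\phi(\tilde h\,\cdot)$ on $\Omega$, so it is a symmetric contraction.

Since $\hat g(z_r)=(SY)_r$, the bootstrap estimator equals $\langle SPv_h,Y\rangle+\langle Pv_h,\epsilon^*\rangle$. Let $\xi_p^*$ be the conditional $p$-quantile of the second term. Both intervals have the form

$$(T-\xi^*_{1-\alpha/2},\ T-\xi^*_{\alpha/2}),\qquad T=\langle u,Y\rangle,$$

with $u=v_h+v_{\tilde h}-SPv_h$ for $I_n$ and $u=2v_h-SPv_h$ for $I_n^\circ$. In either case

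$$u=w+SQv_h,\qquad\|u\|_\infty\le(\delta/\eta)^{d/2}\|u\|\le C(\delta/\eta)^{d/2}\rho_n\tau_h.\tag{2.9}$$

Let $Z$ be standard normal with distribution function $\Phi$, and put

$$q=\Phi^{-1}(1-\alpha/2),\qquad H(x,\rho)=\mathbb P(|x+\rho Z|\le q),\qquad\Lambda_n(\theta)=\frac{\mathbb ET-\theta^{(\mathbf j)}(z)}{\tau_h}.$$

Two claims will be proved under (B1)–(B6). The first is that, uniformly on balls of $\Theta$,

$$\mathbb P\big(\theta^{(\mathbf j)}(z)\text{ is covered}\big)=H(\Lambda_n(\theta)/\sigma,\rho_n)+o(1).\tag{2.10}$$

The second is that

$$|\tau_h\Lambda_n(\theta)-\mu_n(\theta)|\le C\|\theta\|_\Theta\big(a_n^\gamma(\delta\eta)^{-d/2}\rho_n\tau_h+\Delta_n\big),\tag{2.11}$$

where

$$\mu_n(\theta)=(2\pi)^{-d}\int(-i\omega)^{\mathbf j}e^{-i\langle\omega,z\rangle}(M(\omega)-1)\mathcal F\theta(\omega)\,d\omega.$$

*Proof of* (2.11). By linearity, assume $\|\theta\|_\Theta\le1$. Put $g_1=g*\kappa_\delta$ and $g_2=g-g_1$, and identify functions with their sequences of values on the lattice. From (2.6), the inequality $1+\|z_r\|\le(1+\|x\|)(1+\|x-z_r\|)$ and the definition of the norm,

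$$\sum_r(1+\|z_r\|)^\gamma|g_1(z_r)|\le C\delta^{-d},\qquad\int|\mathcal Fg_2|\le\delta^m\psi_+.\tag{2.12}$$

By (2.9),

$$\mathbb ET=\langle w,g_1\rangle+\langle v_h,QSg_1\rangle-\langle u,Qg_1\rangle+\langle Pu,g_2\rangle.\tag{2.13}$$

The function $\mathcal Fg_1$ is bounded, vanishes outside $\Omega$, and equals $\psi\mathcal F\theta$ on the support of $M$. Parseval's identity and (2.4) therefore evaluate the first term exactly:

$$\langle w,g_1\rangle=(2\pi)^{-d}\int_\Omega\check w\,\mathcal Fg_1=\theta^{(\mathbf j)}(z)+\mu_n(\theta).$$

For the second term, let $e_r$ be the unit vectors. By (2.4), $\|QSe_r\|\le(\delta/\tilde h)^{d/2}$ for all $r$. If $\|z_r\|\le1/(2a_n)$, then (2.7) with $f=k_{\tilde h}$ and $R=1/(4a_n)$, together with (B1), gives

$$\|QSe_r\|^2\le C(\delta/\tilde h)^d\big((a_n\tilde h)^{2\gamma}+(a_n\delta)^{2\gamma}\big)\le C(\delta/\tilde h)^da_n^{2\gamma}.$$

The sum of $|g_1(z_r)|$ over the remaining $r$ is at most $C\delta^{-d}a_n^\gamma$, by (2.12). Hence

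$$|\langle v_h,QSg_1\rangle|\le\tau_h\sum_r|g_1(z_r)|\,\|QSe_r\|\le Ca_n^\gamma(\delta\eta)^{-d/2}\tau_h.$$

By (2.9) and (2.12), the third term in (2.13) is bounded by

$$\|u\|_\infty\|Qg_1\|_1\le Ca_n^\gamma(\delta\eta)^{-d/2}\rho_n\tau_h.$$

The fourth term equals $(2\pi)^{-d}\int_{\mathbb R^d}(Pu)^\vee\,\mathcal Fg_2$. The projection $P$ acts on transforms as convolution with the cubical Dirichlet kernel, so it increases their essential suprema by a factor of at most $C(\log n)^d$. The operator $S$ does not increase them, and $|\check v_h|,|\check v_{\tilde h}|\le\eta^{-j}/\psi_-(\eta)$. As $P$ occurs at most twice in each term of $Pu$,

$$\sup|(Pu)^\vee|\le C(\log n)^{2d}\eta^{-j}/\psi_-(\eta).$$

By (2.12), the fourth term is at most $C\Delta_n$ in absolute value. ∎

*Proof of* (2.10). By (2.8) and (2.9), $\|Pu-w\|\le\|Qw\|+\|Qv_h\|=o(\|w\|)$ and $\|Pu\|_\infty=o(\|w\|)$. The Lindeberg theorem gives

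$$(T-\mathbb ET)/(\sigma\rho_n\tau_h)\xrightarrow{d}\mathrm N(0,1),\tag{2.14}$$

and the left-hand side does not depend on $\theta$.

The residuals $\hat\epsilon=P(Y-SY)$ satisfy $\|\hat\epsilon-\epsilon\|\le2\|Pg\|+\|S\epsilon\|$. Let $N=(2n+1)^d$, so that $N\delta^d\ge a_n^{-d}$. We have $\mathbb E\|S\epsilon\|^2\le\sigma^2N(\delta/\tilde h)^d$ and $\|Pg\|^2\le2\|g_1\|_1\|g_1\|_\infty+2N\|g_2\|_\infty^2$, where $\|g_1\|_\infty\le C\|\theta\|_\Theta$. Thus, by (2.12),

$$N^{-1}\mathbb E\|\hat\epsilon-\epsilon\|^2\le C\|\theta\|_\Theta^2(a_n^d+\delta^{2m})+C(\delta/\tilde h)^d\to0.$$

We now use the coupling argument of Bickel and Freedman [1]. The empirical law of the errors converges in probability to their true law in the quadratic Wasserstein distance. By the last display, the distance $d_n$ between the empirical law of the centered residuals and the error law is also $o_P(1)$, uniformly on balls of $\Theta$.

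Couple each $\epsilon_r^*$ optimally with a fresh error $\epsilon_r'$, independently over $r$. Both are centered, so the conditional second moment of $\langle Pv_h,\epsilon^*-\epsilon'\rangle$ is at most $\tau_h^2d_n^2$. Proposition 2.1 now gives, with the same uniformity,

$$\xi_p^*=\sigma\tau_h\big(\Phi^{-1}(p)+o_P(1)\big),\qquad0<p<1.\tag{2.15}$$

Coverage is the event $\xi^*_{\alpha/2}<\tau_h\Lambda_n(\theta)+T-\mathbb ET<\xi^*_{1-\alpha/2}$. The distribution functions in (2.14) converge uniformly and $\liminf\rho_n>0$, so (2.10) follows. ∎

To obtain necessary conditions, we need images with large bias. Fix $D\ge2$ and a real Schwartz function $f$ with spectrum in $\pm[D,2D]^d$ and $f^{(\mathbf j)}(0)=1$. Under (B2b) put $\theta_t=t^mf((\cdot-z)/t)$. Under (B2a), multiply the Fourier transform of this function by $\psi_0/\psi$, which tends to $1$ uniformly on its spectrum as $t\to0$. In that case $\Psi*\theta_t=t^{m+\beta}f_0((\cdot-z)/t)$, where $f_0$ is the Schwartz function with $\mathcal Ff_0=\psi_0\mathcal Ff$. In both cases $\theta_t$ is real, its spectrum lies in $\pm[D/t,2D/t]^d$, and as $t\to0$,

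$$\|\theta_t\|_\Theta\le C,\qquad|\mathcal F\theta_t|\le Ct^{m+d},\qquad\theta_t^{(\mathbf j)}(z)\sim t^{m-j}.\tag{2.16}$$

Consider now $I_n$. Taking $\theta=0$ in (2.10) shows that validity requires $\rho_n\to1$, so assume this. The function $H(x,1)$ is strictly decreasing in $|x|$. Hence validity is equivalent to $\Lambda_n(\theta)\to0$ for all $\theta$, and uniform validity is equivalent to $\|\Lambda_n\|\to0$, where $\Lambda_n$ is regarded as a bounded linear functional on $\Theta$.

Put $\lambda_n=\eta^{m-j}/\tau_h$. By (2.11), (B4) and (B5),

$$\|\Lambda_n-\mu_n/\tau_h\|=o(1+\lambda_n).$$

Since $M=1$ on $[-b/\eta,b/\eta]^d$ and $|M|\le3$,

$$|\mu_n(\theta)|\le C\eta^{m-j}\int_{\|\omega\|>b/\eta}\|\omega\|^m|\mathcal F\theta(\omega)|\,d\omega.\tag{2.17}$$

The integral tends to zero for each $\theta$ and is at most $\|\theta\|_\Theta$. So $\lambda_n=O(1)$ gives validity, and $\lambda_n\to0$ gives uniform validity.

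Conversely, $M$ vanishes on the spectrum of $\theta_\eta$, so $\mu_n(\theta_\eta)=-\theta_\eta^{(\mathbf j)}(z)$. By (2.16), $\|\Lambda_n\|\ge\lambda_n/C-o(1)$. Uniform validity therefore forces $\lambda_n\to0$. Validity forces $\sup_n\|\Lambda_n\|<\infty$, by the Banach–Steinhaus theorem, and hence $\lambda_n=O(1)$.

Finally, $\tilde h\ge h/b$ gives $M=\phi(h\,\cdot)$. Together with (2.15), this proves our main result.

**Theorem 2.2.** *Let $d\ge1$ and assume* (B1)–(B6). *Then $I_n$ has length $2q\sigma\tau_h(1+o_P(1))$, and*

- *$I_n$ is valid if and only if $\rho_n\to1$ and $\eta^{m-j}=O(\tau_h)$;*
- *$I_n$ is uniformly valid if and only if $\rho_n\to1$ and $\eta^{m-j}=o(\tau_h)$.*

*One has $\rho_n=1$ whenever $\tilde h\ge h/b$.*

The factor $\rho_n$ accounts for the variability of the bias correction implicit in the bootstrap. That such variability affects coverage is known in direct problems [7], where oversmoothed pilots are customary [8]. Here the required ratio of the bandwidths can be found exactly.

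Assume (B2a) and

$$\phi>0\ \text{ on }(-1,1)^d,\qquad\phi<1\ \text{ outside }[-b,b]^d.\tag{2.18}$$

This covers the sinc kernel ($b=1$) and the usual tapered kernels. Pass to a subsequence on which $\tilde h/h\to c\in[0,\infty]$, and put $\phi_c=\phi(c\,\cdot)$, with $\phi_0=1$ and $\phi_\infty=0$. For $I_n$ and $c=0$, we saw after (2.3) that $\rho_n\to\infty$. In all other cases, rescaling by $h$ gives

$$\rho_n^2\to\frac{\int|\omega^{\mathbf j}/\psi_0|^2M_c^2}{\int|\omega^{\mathbf j}/\psi_0|^2\phi^2},\qquad M_c=\begin{cases}\phi+\phi_c(1-\phi)&\text{for }I_n,\\ \phi+\phi(1-\phi_c)&\text{for }I_n^\circ.\end{cases}\tag{2.19}$$

Under (2.18), the limit equals $1$ exactly when the second summand of $M_c$ vanishes almost everywhere. This means $c\ge1/b$ for $I_n$ and $c\le b$ for $I_n^\circ$. For $I_n^\circ$ and $c=\infty$ the limit is $4$, even without (2.18).

If $\tilde h=O(h)$, the proof of Theorem 2.2 applies to $I_n^\circ$ with $\lambda_n=h^{m-j}/\tau_h$. Indeed, $M$ then equals $1$ on a cube of side comparable to $1/h$ centered at the origin, and vanishes outside $[-1/h,1/h]^d$. Using (2.3) and $H(x,\rho)\le H(0,\rho)$, we obtain the following.

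**Corollary 2.3.** *Assume* (B1), (B2a), (B3), (B5), (2.2), $h\to0$ *and* $\tilde h\le1$.

- *Under* (2.18), *$I_n$ is valid if and only if* (1.4) *holds.*
- *Under* (2.18), *$I_n^\circ$ is valid if and only if $\limsup\tilde h/h\le b$ and $n^da_n^dh^{2s+2\beta+d-2}=O(1)$.*
- *If $\tilde h/h\to\infty$, the coverage probability of $I_n^\circ$ is at most $2\Phi(q/2)-1+o(1)$ for every $\theta\in\Theta$.*

*The first two statements hold for uniform validity with $o(1)$ in place of $O(1)$.*

Let us compare the assumptions with those of [2]. Their conditions (A5), (A6) and (A8) are not needed, and the remaining differences are as follows.

Their (A7) requires $\hat g$ to have a finite absolute moment, say of order $\gamma$. Resampling a single error shows that $k$ then has the same property. Since $k=k*\kappa$, it follows that $|k(x)|\le C(1+\|x\|)^{-\gamma}$, and these two facts give the tail bound in (B1).

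Their (A6) requires $\int\|\omega\|^m|\mathcal F\hat\theta_{\tilde h}-\mathcal F\theta|=o_P(1)$. Subtracting an independent copy gives

$$\delta^d\int\|\omega\|^m\left|\frac{\phi(\tilde h\omega)}{\psi(\omega)}\right|\,\Big|\sum_{r\in G_n}(\epsilon_r-\epsilon'_r)e^{i\langle\omega,z_r\rangle}\Big|\,d\omega=o_P(1).$$

By the central limit theorem for its real or imaginary part, the sum exceeds $\sigma N^{1/2}$ in modulus with probability bounded away from zero, uniformly in $\omega$. Hence $\delta^dN^{1/2}\tilde h^{-m-\beta-d}\to0$. With the second condition in (1.3), this forces $\tilde h/h\to\infty$. The first condition in (1.3) then implies (2.2).

No counterpart of (B5) is printed in [2]. However, bounding the truncation error by $o(h^{s-j-1})$ through the moment of $g$, as is done there, takes $a_n^\gamma=O(h^{\beta+s+d-1})$. Together with (1.3), this implies (B5).

With this understanding, and for bounded pilot bandwidths, Theorem 2.2 contains the result of [2]. The last part of Corollary 2.3 shows that $I_n^\circ$ is invalid under the same assumptions, as was suspected there.

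### 2.3. OPTIMALITY OF THE LENGTH

Let $na_n\to\infty$. The function $t\mapsto\tau_t$ is continuous, $\tau_t\ge\delta^{d/2}t^{-j-d/2}/C$, and $\tau_t\to0$ for fixed $t$ as $n\to\infty$. For large $n$, the equation $\tau_t=t^{m-j}$ therefore has a smallest positive solution $h_*$, and $h_*\to0$, $\delta/h_*\to0$. Put $\ell_n=h_*^{m-j}$. Under (B2a),

$$\ell_n\asymp(na_n)^{-d(m-j)/(2m+2\beta+d)}.$$

The choice $h=h_*$ is excluded by (1.3), but Theorem 2.2 admits it and gives length of order $\ell_n$. We show that no other method improves this order, provided that for some $D\ge2$

$$|\psi(\xi)|\le D|\psi(\omega)|\quad\text{whenever}\quad\min_i|\xi_i|\ge D\max_i|\omega_i|.\tag{2.20}$$

This holds under (B2a), and whenever $|\psi|$ is nonincreasing in each $|\omega_i|$. The argument combines ideas of Low [11] and Pratt [13] with Baire's theorem, which removes the need for uniform coverage. Lower bounds without uniformity appear, for $L^2$ confidence balls, in [6].

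Let the errors be Gaussian, put $p=1-\alpha$, and let $J_n$ be any intervals with

$$\liminf_n\mathbb P_\theta\big(\theta^{(\mathbf j)}(z)\in J_n\big)\ge p\qquad\text{for every }\theta\in\Theta.\tag{2.21}$$

We may take them closed. For fixed $n$, the target is continuous in $\theta$, and so is the law of the data in total variation. The coverage probability is therefore upper semicontinuous, and the sets

$$F_i=\{\theta:\ \mathbb P_\theta(\theta^{(\mathbf j)}(z)\in J_n)\ge3p/4\ \text{ for all }n\ge i\}$$

are closed. They cover $\Theta$, so the union of their interiors is open and dense by Baire's theorem.

Let $\theta$ be interior to some $F_i$, and let $t=h_*$. By (2.4), (2.16), (2.20) and the bound $\tau_t^2\le C\delta^dt^{-2j-d}\psi_-(t)^{-2}$,

$$\sum_r(\Psi*\theta_t)(z_r)^2\le C\delta^{-d}t^{2m+d}\psi_-(t)^2\le Ct^{2(m-j)}/\tau_t^2=C.$$

Hence there is $x_0>0$ with the following property. For large $n$ and all $x\in[0,x_0]$, the image $\theta+x\theta_t$ belongs to $F_i$, and its data law is within $p/4$ of $\mathbb P_\theta$ in total variation. Thus

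$$\mathbb P_\theta\big(\theta^{(\mathbf j)}(z)+x\theta_t^{(\mathbf j)}(z)\in J_n\big)\ge p/2.$$

The proportion of $x\in[0,x_0]$ for which this event occurs has mean at least $p/2$. It is therefore at least $p/4$ with probability at least $p/4$, and in that case $|J_n|\ge px_0|\theta_t^{(\mathbf j)}(z)|/4$. In view of (2.16), we have proved the following.

**Theorem 2.4.** *Assume* (B1), (B2), (2.20), $na_n\to\infty$ *and Gaussian errors.*

- *For any intervals satisfying* (2.21) *there is an open dense set of $\theta\in\Theta$ on which $\liminf_n\mathbb P_\theta(|J_n|\ge c_\theta\ell_n)\ge(1-\alpha)/4$ for some $c_\theta>0$.*
- *With $h=h_*$ and $\tilde h=h_*/b$, the interval $I_n$ is valid and has length $2q\sigma\ell_n(1+o_P(1))$, provided that* (B4)–(B6) *hold. They do hold under* (B2a) *and* (2.1).

### 2.4. A DATA-DRIVEN BANDWIDTH

The bandwidth $h_*$ depends on $m$, and the simulations in [2] found no reliable way of choosing $h$ from the data. Theorem 2.4 shows that adaptation requires some restriction on the image. Band-limited images are dense in $\Theta_m$, because $\theta*\kappa_t\to\theta$ as $t\to0$. So, in the setting of that theorem, a method valid on all of $\Theta_m$ cannot have length $o_P(\ell_n)$ even at all band-limited images.

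Assume (B1), (B2a), (2.1) and $m+\beta>d/2$. In this subsection all main bandwidths are powers of two. Let $I(t)$, $T(t)$ and $\mu(t)$ denote $I_n$, $T$ and $\mu_n(\theta)$ for $h=t$ and $\tilde h=t/b$. Note that $\mu(t)$ does not depend on $n$ and that $T(t)$ is computed without resampling. Put $\bar\mu(h)=\sup_{t\le h}|\mu(t)|$. We assume that, for some unknown integer $l\ge1$,

$$\bar\mu(2^{-l}h)\le\bar\mu(h)/2\qquad\text{for all small }h.\tag{2.22}$$

This is a pointwise form of the polished tail condition of [15], and a related local condition was used for direct observations in [12]. It holds, for example, if $\bar\mu(h)$ is of the order of a positive power of $h$ times a power of $\log(1/h)$.

The rule is a variant of Lepski's method [10] that compares only nearby bandwidths. Let $p_n\le\log n$ be powers of two tending to infinity, as slowly as desired. For the candidates $h\in[p_n^4\delta\log n,\,1/\log n]$ put

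$$X(h)=\frac{\max\{|T(t)-T(t')|:\ h/p_n\le t,t'\le h\}}{p_n\tau_{h/p_n}}.$$

Let $U$ be uniform on $[1,2]$ and independent of the data. Let $\bar h$ be the largest candidate with $X(h)\le U$, or the smallest candidate if there is none, and set $\hat h=\bar h/p_n^4$. We show that, with probability tending to one, the noise has no influence on this choice.

Conditions (B4)–(B6) hold for every sequence of bandwidths $t\in[\delta\log n,1/\log n]$ with pilots $t/b$, because

$$\Delta_n/\tau_t\le C(\log n)^{2d}\delta^{m+\beta-d/2}\to0.$$

By (2.11), uniformly in this range,

$$\mathbb ET(t)=\theta^{(\mathbf j)}(z)+\mu(t)+o(\tau_t).\tag{2.23}$$

By (2.9), the standard deviation of $T(t)$ is at most $2\sigma\tau_t$. Define $x(h)$ and $\bar h_0$ like $X(h)$ and $\bar h$, with $\mu$ in place of $T$. By (2.3), the sum of $\tau_t$ over dyadic $t\in[h/p_n,h]$ is at most $C\tau_{h/p_n}$. Hence

$$\mathbb E|X(h)-x(h)|\le C/p_n.\tag{2.24}$$

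Put $y(h)=\bar\mu(h)/(p_n\tau_{h/p_n})$. If $\bar\mu(h)>0$, then by (2.22) it is attained at some $t\in(2^{-l}h,h]$, and $|\mu(t)-\mu(2^{-l}h)|\ge\bar\mu(h)/2$. With (2.3), this gives for large $n$

$$y(h)/2\le x(h)\le2y(h),\qquad y(2h)\ge\sqrt2\,y(h).$$

Let $h_1$ be the largest candidate with $y(h_1)\le1/2$. The power of two in $(h_*/2,h_*]$ is a candidate for large $n$, and there $y\le C/p_n$ by (2.17). So $h_1$ exists and $h_1>h_*/2$. Since $x(h_1)\le1$, we have $\bar h_0\ge h_1$. Moreover, $x(2^ih_1)\ge2^{i/2}/6$ for all candidates $2^ih_1$ with $i\ge1$.

The tests $X(h)\le U$ and $x(h)\le U$ disagree only if $U$ lies between $X(h)$ and $x(h)$. By (2.24) this has probability at most $C/p_n$. If $x(h)\ge4$, disagreement requires $|X(h)-x(h)|\ge x(h)/2$, which has probability at most $C/(p_nx(h))$. Summing over the candidates $h\ge h_1$ gives

$$\mathbb P(\bar h\ne\bar h_0)\le C/p_n.$$

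Given $U$, the bandwidth $h_0=\bar h_0/p_n^4$ is nonrandom, and

$$|\mu(h_0)|\le\bar\mu(\bar h_0)\le4p_n\tau_{\bar h_0/p_n}\le Cp_n^{-1/2}\tau_{h_0}.$$

By (2.23) and (2.10), the conditional coverage of $I(h_0)$ tends to $1-\alpha$ for every value of $U$. Its length is given by (2.15), with $h_0\ge h_*/(2p_n^4)$. Integrating over $U$ proves the following.

**Theorem 2.5.** *Assume* (B1), (B2a) *and* (2.1). *Let $\theta\in\Theta_m$ for some $m>\max(j,d/2-\beta)$, and let* (2.22) *hold at $z$. Then the interval $I(\hat h)$, whose construction involves none of $m$, $l$ and $\sigma$, satisfies*

$$\mathbb P\big(\theta^{(\mathbf j)}(z)\in I(\hat h)\big)\to1-\alpha,\qquad|I(\hat h)|=O_P\big(p_n^{4\beta+4j+2d}\,\ell_n\big).$$

The loss relative to $\ell_n$ may thus grow arbitrarily slowly, and no logarithmic factor is required. The statement concerns each fixed image, and no uniformity in $\theta$ is claimed.

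## 3. EXAMPLES AND LIMITING COVERAGES

Throughout this section the design is (2.1), $h\to0$, $nha_n\to\infty$ and $\tilde h\le1$. We begin with two blurs outside the scope of [2, 4]. Both satisfy (B2b) and (2.20) with the kernels specified below, so Theorem 2.4 applies to them as well.

*Gaussian blur.* Let $\psi(\omega)=e^{-\|\omega\|^2/2}$, let $k$ be the sinc kernel, for which one may take $\gamma=1/2$, and let $\tilde h\ge h$. Then $W=L_h$ is a product of $d$ univariate kernels. The $i$-th factor has squared norm of order $h^{1-2j_i}e^{1/h^2}$. Integration by parts bounds its value at $x$ by $Ch^{-j_i}e^{1/(2h^2)}/|x|$. The relative tail in (B6) is therefore $O(a_n/h)=o(1)$. Condition (B4) holds because $\psi_+/\psi_-(h)$ decays faster than any power of $n$. By Theorem 2.2, $I_n$ is valid if and only if

$$na_n\,h^{2m/d-1}e^{-1/h^2}=O(1),$$

and the optimal length has order $(\log n)^{-(m-j)/2}$.

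*Product Laplace blur.* Let $\psi(\omega)=\prod_i(1+\omega_i^2)^{-1}$, as used for $d=2$ in [14]. Let $\phi\ge0$, $\tilde h\ge h/b$ and $m+2>d/2$. Since $t^{2d}/\psi(\omega/t)\to\prod_i\omega_i^2$ boundedly on compact sets, (2.3) and (B6) hold with $\beta=2d$. Also $\psi_+\le\delta^2$, so $\Delta_n/\tau_h\le C(\log n)^{2d}\delta^{m+2-d/2}\to0$. Hence $I_n$ is valid if and only if $n^da_n^dh^{2m+5d}=O(1)$.

*The effect of the pilot bandwidth.* Assume (B2a) and (2.2), and let $\tilde h=ch$ with $c\ge1$. By (2.10), the coverage is asymptotically at most $2\Phi(q/\rho)-1$, where $\rho^2$ is the limit in (2.19). The bound is attained under the second condition in (1.4). For the sinc kernel, $\rho=1$ for $I_n$, whereas for $I_n^\circ$

$$\rho^2=4-3c^{-(2\beta+2j+d)}.$$

The table gives the resulting values for $d=1$, $j=0$, $\beta=2$ and nominal level $0.90$, the parameters used in [2]. They are computed limits and were not simulated. The last column is the limit as $c\to\infty$.

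| | $c=1$ | $c=1.5$ | $c=2$ | $c\to\infty$ |
|---|---|---|---|---|
| $I_n$ | 0.900 | 0.900 | 0.900 | 0.900 |
| $I_n^\circ$ | 0.900 | 0.614 | 0.595 | 0.589 |

These values are consistent with the undercoverage of $I_n^\circ$ reported in [2] for $c=2$, and with its good behaviour for $c=1$.

Among kernels satisfying (2.18), validity at $c=1$ is special to the sinc kernel. For the trapezoidal $\phi$ with $b=1/2$ and the same parameters, (2.19) gives $\rho^2=1291/720$ at $c=1$. The two intervals then coincide and have limiting coverage $0.781$. With this kernel, $I_n$ attains the nominal level exactly when $c\ge2$.
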